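# A Short Correctness Proof for General Modules of $\mathcal{ALC}$ Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the method of Yang, Koopmann, Ma and Bidoit computes a general module for every $\mathcal{ALC}$ ontology and signature. A general module is a set of consequences of an ontology from which all its consequences over the signature can be recovered. We treat the published method, with the standard normalization and with one misprinted rewriting rule corrected. The original proof builds on earlier theorems about role and concept forgetting. Ours uses none of them: two applications of an elementary lemma on minimal hitting sets turn any model of the module into a model of the ontology. The construction also shows that the module preserves entailments over the signature that use inverse roles and number restrictions.

## 1 Introduction

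An application of a large ontology $\mathcal O$ often concerns only a small set $\Sigma$ of its names. One would then like to replace $\mathcal O$ by something smaller with the same consequences over $\Sigma$. *Modules* achieve this with a subset of the axioms [Cuenca Grau et al., 2008]. *Uniform interpolants* use new axioms written entirely in $\Sigma$, but in $\mathcal{ALC}$ they need not exist and can have triple exponential size [Lutz and Wolter, 2011]. *General modules* may contain both new axioms and names outside $\Sigma$. See [Jung et al., 2025] for a survey.

Yang et al. [2023] compute general modules for $\mathcal{ALC}$ as follows. They normalize $\mathcal O$ using fresh names called *definers*, isolate and forget the roles outside $\Sigma$, forget the concept names outside $\Sigma$, and replace each remaining definer by the concept it stands for. Their main result, Theorem 4, says that the output is a general module.

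Their proof, the only one we know, establishes an inseparability theorem for each of role isolation, role forgetting and concept forgetting. The first two rest on [Zhao et al., 2019, Lemma 3], and the third on [Zhao and Schmidt, 2017, Theorem 1]. The final substitution can bring forgotten names back. To handle this, they extend the ontology with definitions over renamed copies of those names and apply the forgetting theorems to the extension.

We instead start from a model of the output and undo the steps. Substitution is undone by interpreting each definer as its concept, so no copies are needed. Both forgetting steps are undone in the same way: at each element, choose a minimal set of forgotten literals that covers the clauses not yet satisfied. Minimality prevents the chosen literals from conflicting, so they can all be made true.

The tools are classical. The minimality argument (Lemma 1) is adapted from Bezem's [1990] completeness proof for ground resolution. For concept names, it amounts to the correctness of variable elimination [Davis and Putnam, 1960]. The role rule has predecessors in [Koopmann and Schmidt, 2013; Zhao et al., 2019], and attaching disjoint models as successors is a standard construction in modal logic. What we add is the observation that these tools verify the whole method directly.

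Our contributions are: 1) a self-contained proof of the main theorem of Yang et al., 2) its extension to entailments in $\mathcal{ALCIQ}$, and 3) a short completeness proof for the calculus they use during role isolation. Section 3 lists the properties of the standard normalization that we use. Remarks 1 and 2 record our reading of one boundary case and the correction of the misprint. All proofs are given in full in the appendix.

## 2 Preliminaries

$\mathcal{ALC}$ *concepts* are built from concept names and $\top$ using $\neg$, $\sqcap$, $\sqcup$ and *restrictions* $\mathsf Qr.C$, where $\mathsf Q\in\{\exists,\forall\}$ and $r$ is a role name. We write $\bot$ for $\neg\top$. An *ontology* is a finite set of *axioms* $C\sqsubseteq C'$. Interpretations $\mathcal I=(\Delta^{\mathcal I},\cdot^{\mathcal I})$, models and entailment are as usual [Baader et al., 2017]. A *signature* $\Sigma$ is a set of concept and role names, and $\Sigma$-concepts and $\Sigma$-axioms use only these names.

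**Definition 1 (General module).** An ontology $\mathcal M$ is a *general module* for $\mathcal O$ and $\Sigma$ if $\mathcal O\models\mathcal M$ and the two ontologies entail the same $\Sigma$-axioms.

We compare models using the following notion.

**Definition 2 (Component).** $\mathcal I$ is a *$\Sigma$-component* of $\mathcal J$ if

- $\Delta^{\mathcal I}\subseteq\Delta^{\mathcal J}$,
- $A^{\mathcal I}=A^{\mathcal J}\cap\Delta^{\mathcal I}$ for each concept name $A\in\Sigma$, and
- for each role name $r\in\Sigma$, $r^{\mathcal I}$ consists of exactly the pairs in $r^{\mathcal J}$ with at least one end in $\Delta^{\mathcal I}$.

In this situation, induction on $C$ gives $C^{\mathcal I}=C^{\mathcal J}\cap\Delta^{\mathcal I}$ for every $\Sigma$-concept $C$. Hence every $\Sigma$-axiom true in $\mathcal J$ is true in $\mathcal I$.

From now on, $\mathcal O$ and $\Sigma$ are fixed. A name is *hidden* if it occurs in $\mathcal O$ but not in $\Sigma$.

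## 3 Ontology Normalization

The standard normalization first writes each axiom as $\top\sqsubseteq C$ with $C$ in negation normal form. Working from the outside in, it replaces each occurrence of a restriction $\mathsf Qr.E$ by $\mathsf Qr.D$ and adds $\top\sqsubseteq\neg D\sqcup E$. Here $D$ is a concept name used for this occurrence alone, called a *definer*, and we set $C_D=E$. Definers occur in neither $\mathcal O$ nor $\Sigma$. Finally, all axioms are put into conjunctive normal form. The result is $\mathit{cl}(\mathcal O)$.

A *literal* is one of the finitely many concepts $A$, $\neg A$, $\neg D$, $\mathsf Qr.D$, where $A$ and $r$ occur in $\mathcal O$ and $D$ is a definer. In particular, only definers occur under restrictions. A *clause* is a set of literals. It is written $L_1\sqcup\dots\sqcup L_n$ and stands for $\top\sqsubseteq L_1\sqcup\dots\sqcup L_n$. We use only the following properties, which are immediate from the construction.

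- **(N1)** $\mathit{cl}(\mathcal O)$ is a set of clauses and entails $\mathcal O$.
- **(N2)** The concepts $C_D$ contain no definers. Every model of $\mathcal O$ becomes a model of $\mathit{cl}(\mathcal O)$ when each $D$ is interpreted as $C_D$.
- **(N3)** A clause of $\mathit{cl}(\mathcal O)$ has at most one literal $\neg D$, and we then call $D$ its *guard*. Each definer occurs in at most one restriction. The clauses containing that restriction all have the same guard, or all have none.

**Example 1.** Let $\Sigma=\{A_1,A_2,r\}$ and
$$\mathcal O=\{A_1\sqsubseteq\exists r.\exists s.B_1,\quad A_2\sqsubseteq B_2,\quad B_2\sqsubseteq\forall s.\neg B_1\}.$$
With $C_{D_1}=\exists s.B_1$, $C_{D_2}=B_1$ and $C_{D_3}=\neg B_1$, the clauses are
$$\neg A_1\sqcup\exists r.D_1,\qquad \neg D_1\sqcup\exists s.D_2,\qquad \neg D_2\sqcup B_1,$$
$$\neg A_2\sqcup B_2,\qquad \neg B_2\sqcup\forall s.D_3,\qquad \neg D_3\sqcup\neg B_1.$$

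We need one combinatorial fact about clauses. A set of literals *hits* a clause if it intersects it. It hits a set of clauses if it hits each of them.

**Definition 3 (Clash).** A non-empty set $\{L_1,\dots,L_n\}$ of literals is a *clash* of a clause set $\mathcal S$ if, whenever $L_i\in\alpha_i\in\mathcal S$ for $i=1,\dots,n$, the clause $\bigcup_i(\alpha_i\setminus\{L_i\})$ is also in $\mathcal S$.

**Lemma 1.** *Let $\mathcal S$ be a set of clauses, and let $H$ and $T$ be sets of literals such that $T$ hits every clause of $\mathcal S$ disjoint from $H$. Then there is $X\subseteq H$ such that $T\cup X$ hits $\mathcal S$ and no subset of $X$ is a clash of $\mathcal S$.*

## 4 Role Forgetting

The operations in this section and the next are those of Yang et al. [2023]. They use two inference rules. For a set $K$ of definers, $\neg K$ denotes the clause $\{\neg D\mid D\in K\}$.

$$A\text{-Rule:}\qquad\frac{C_1\sqcup A\qquad C_2\sqcup\neg A}{C_1\sqcup C_2}$$

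$$r\text{-Rule:}\qquad\frac{C_1\sqcup\exists r.D_1\qquad C_2\sqcup\forall r.D_2\quad\cdots\quad C_n\sqcup\forall r.D_n\qquad\neg K}{C_1\sqcup\dots\sqcup C_n}$$

Here $n\geq1$, and $K$ is $\{D_1,\dots,D_n\}$ or $\{D_2,\dots,D_n\}$. Neither rule creates new literals, and both are sound. For the $r$-Rule, an element violating the conclusion would have an $r$-successor in every $D_i$, contradicting $\neg K$.

### 4.1 Role Isolation

The *buried* definers form the least set that contains $D$ whenever $\mathsf Qr.D$ occurs in a clause of $\mathit{cl}(\mathcal O)$ and either $r$ is hidden or the clause has a buried guard. A set $K$ of definers is *unsatisfiable* if no model of $\mathit{cl}(\mathcal O)$ has an element belonging to all members of $K$.

**Definition 4 (Role isolated form).** $\mathit{RI}_\Sigma(\mathcal O)=\mathit{cl}_\Sigma(\mathcal O)\cup\mathcal D_\Sigma(\mathcal O)$, where

- $\mathit{cl}_\Sigma(\mathcal O)$ consists of the clauses of $\mathit{cl}(\mathcal O)$ without a buried guard;
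- $\mathcal D_\Sigma(\mathcal O)$ consists of the clauses $\neg K$ such that $K=\{D_1,\dots,D_n\}$ is a minimal non-empty unsatisfiable set and, for some $\mathsf Q$ and some hidden $r$, the literals $\mathsf Qr.D_1,\forall r.D_2,\dots,\forall r.D_n$ occur in $\mathit{cl}_\Sigma(\mathcal O)$.

**Remark 1.** Yang et al. do not say whether $K$ may be empty. This matters only for inconsistent $\mathcal O$. If the empty set is admitted, then for such $\mathcal O$ the empty clause belongs to $\mathcal D_\Sigma(\mathcal O)$ and survives all later steps, so Theorem 1 below holds trivially.

The set $\mathcal D_\Sigma(\mathcal O)$ can be found by saturation, by Lemma 1 of Yang et al. The main theorem does not depend on this fact, but our technique proves it as well.

**Proposition 1.** *Let $\mathcal S$ be the closure of $\mathit{cl}(\mathcal O)$ under both rules, for all names. A set $G$ of definers is unsatisfiable iff $\neg K\in\mathcal S$ for some $K\subseteq G$.*

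### 4.2 Forgetting and Restoring Roles

**Definition 5.** $\mathcal R=\mathtt{rolE}_\Sigma(\mathit{RI}_\Sigma(\mathcal O))$ results from closing $\mathit{RI}_\Sigma(\mathcal O)$ under the $r$-Rule for all hidden $r$, and then discarding the clauses that mention a hidden role.

**Example 2 (Example 1 cont'd).** The buried definers are $D_2$ and $D_3$, and $\mathcal D_\Sigma(\mathcal O)=\{\neg D_2\sqcup\neg D_3\}$. One inference on $s$ gives
$$\mathcal R=\{\neg A_1\sqcup\exists r.D_1,\quad \neg A_2\sqcup B_2,\quad \neg D_1\sqcup\neg B_2,\quad \neg D_2\sqcup\neg D_3\}.$$

**Lemma 2.** *Every model of $\mathcal R$ in which the buried definers are empty is a $\Sigma$-component of a model of $\mathit{cl}(\mathcal O)$.*

## 5 General Modules via $\mathtt{rolE}_\Sigma$

### 5.1 Forgetting and Restoring Concept Names

**Definition 6.** $\mathcal N=\mathtt{conE}_\Sigma(\mathcal R)$ results from two steps.

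1. Close $\mathcal R$ under the $A$-Rule for all hidden $A$.
2. For each hidden concept name or definer $B$ that occurs in no restriction of the clause set, discard all clauses containing $B$ or $\neg B$.

Our proof applies whether step 2 is performed once or repeatedly.

**Lemma 3.** *(i) No buried definer occurs in $\mathcal N$. (ii) Let $\mathcal I$ be a model of $\mathcal N$ in which all definers not occurring in $\mathcal N$ are empty. Then $\mathcal I$ can be made a model of $\mathcal R$ by reinterpreting only hidden concept names.*

### 5.2 Constructing the General Module

**Definition 7.** $\mathit{gm}_\Sigma(\mathcal O)$ results from $\mathcal N$ by dropping each clause that properly includes another, substituting $C_D$ for each definer $D$, and applying the following rewritings as long as possible, where $\overline{\mathsf Q}$ is the quantifier dual to $\mathsf Q$:
$$C_1\sqsubseteq\neg C_2\sqcup C_3\quad\Rightarrow\quad C_1\sqcap C_2\sqsubseteq C_3,$$
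$$C_1\sqsubseteq(\mathsf Qr.\neg C_2)\sqcup C_3\quad\Rightarrow\quad C_1\sqcap\overline{\mathsf Q}r.C_2\sqsubseteq C_3.$$

**Remark 2.** In [Yang et al., 2023], the second rewriting is printed with $\sqcap\,C_3$ in place of $\sqcup\,C_3$. We take this to be a misprint, since the right-hand sides being rewritten are disjunctions. We use only that the rewritings preserve logical equivalence.

**Theorem 1.** *For every $\mathcal{ALC}$ ontology $\mathcal O$ and signature $\Sigma$, $\mathit{gm}_\Sigma(\mathcal O)$ is a general module for $\mathcal O$ and $\Sigma$. Moreover, each of its models is a $\Sigma$-component of a model of $\mathcal O$.*

**Example 3 (Example 2 cont'd).** We have $\mathcal N=\{\neg A_1\sqcup\exists r.D_1,\ \neg A_2\sqcup\neg D_1\}$, and so
$$\mathit{gm}_\Sigma(\mathcal O)=\{A_1\sqsubseteq\exists r.\exists s.B_1,\quad A_2\sqcap\exists s.B_1\sqsubseteq\bot\}.$$

The second claim of Theorem 1 gives more than Definition 1 asks for. Recall that $\mathcal{ALCIQ}$ extends $\mathcal{ALC}$ by inverse roles and qualified number restrictions.

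**Corollary 1.** *An $\mathcal{ALC}$ ontology $\mathcal O$ and its module $\mathit{gm}_\Sigma(\mathcal O)$ entail the same $\mathcal{ALCIQ}$ concept inclusions over $\Sigma$.*

## 6 Conclusion

The general modules of Yang et al. can be verified by undoing their construction on models, with one hitting set lemma serving for both roles and concept names. The names in $\Sigma$ are left untouched on the given model, which is why entailments beyond $\mathcal{ALC}$ are preserved. We have not treated the optimized variant $\mathit{gm}^*_\Sigma$ or the deductive modules derived from it. A natural next step is to allow inverse roles in the input, where attaching a successor can change the concepts that the successor satisfies.

## A Proofs

Sections A.1–A.4 prove the main theorem. Proposition 1 comes last because they do not use it.

### A.1 Proof of Lemma 1

Since $T\cup H$ hits $\mathcal S$, there is a minimal $X\subseteq H$ such that $T\cup X$ hits $\mathcal S$. Suppose $\{L_1,\dots,L_n\}\subseteq X$ is a clash. By minimality, for each $i$ there is $\alpha_i\in\mathcal S$ with $\alpha_i\cap(T\cup X)=\{L_i\}$. Then $\bigcup_i(\alpha_i\setminus\{L_i\})$ belongs to $\mathcal S$ but is not hit by $T\cup X$, a contradiction. ∎

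### A.2 Proof of Lemma 2

Let $\mathcal I$ be the given model, and let $\mathcal S$ be the closure formed in Definition 5.

*Choosing literals.* Let $H$ be the set of restrictions on hidden roles that occur in $\mathit{cl}_\Sigma(\mathcal O)$. The clauses of $\mathcal S$ disjoint from $H$ are exactly those of $\mathcal R$. For $a\in\Delta^{\mathcal I}$, let $T_a$ be the set of literals that are true at $a$ and mention no hidden role. Then $T_a$ hits $\mathcal R$. Lemma 1 gives $X_a\subseteq H$, including no clash, such that $T_a\cup X_a$ hits $\mathcal S$.

*Finding witnesses.* For each $a$ and each $\exists r.D\in X_a$, we claim that
$$G=\{D\}\cup\{D'\mid\forall r.D'\in X_a\}$$
is satisfiable. Otherwise, take a minimal non-empty unsatisfiable $K\subseteq G$. Every member of $K$ occurs in $\mathit{cl}_\Sigma(\mathcal O)$ under the hidden role $r$, and every member other than $D$ occurs under $\forall r$. So $\neg K\in\mathcal D_\Sigma(\mathcal O)\subseteq\mathcal S$. By the $r$-Rule with last premise $\neg K$, the set
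$$\{\exists r.D\}\cup\{\forall r.D'\mid D'\in K\setminus\{D\}\}\tag{1}$$
is a clash of $\mathcal S$. It is a subset of $X_a$, a contradiction.

For each such pair $(a,\exists r.D)$, we can therefore choose a separate model of $\mathit{cl}(\mathcal O)$ with an element, the *witness*, that belongs to all members of $G$.

*Building the model.* Delete all edges of hidden roles from $\mathcal I$, and form the disjoint union with the chosen models. For each pair $(a,\exists r.D)$, add an $r$-edge from $a$ to its witness. Call the result $\mathcal J$. Only edges of hidden roles were deleted or added, so $\mathcal I$ is a $\Sigma$-component of $\mathcal J$.

Elements of the chosen models have gained no successors, so they still satisfy all clauses of $\mathit{cl}(\mathcal O)$. Now let $a\in\Delta^{\mathcal I}$. The literals in $T_a$ remain true at $a$. Those in $X_a$ are true as well: each $\exists r.D$ has its witness, and if $\forall r.D'\in X_a$, then every $r$-successor of $a$ was chosen in $D'$. Hence $a$ satisfies every clause of $\mathcal S\supseteq\mathit{cl}_\Sigma(\mathcal O)$. Each remaining clause of $\mathit{cl}(\mathcal O)$ contains $\neg D$ for a buried $D$, and this literal is true at $a$ by assumption. Thus $\mathcal J\models\mathit{cl}(\mathcal O)$. ∎

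### A.3 Proof of Lemma 3

Let $\mathcal S\supseteq\mathcal R$ be the closure formed in step 1 of Definition 6.

(i) Suppose $\mathsf Qr.D$ occurs in $\mathcal S$. Then $r$ is not hidden, and $\mathsf Qr.D$ occurs in a clause of $\mathit{cl}(\mathcal O)$ without a buried guard. By (N3), $D$ is not buried. So buried definers occur in no restriction of $\mathcal S$, and step 2 discards every clause that mentions one.

(ii) Let $H=\{A,\neg A\mid A\text{ is a hidden concept name}\}$. For $a\in\Delta^{\mathcal I}$, let $T_a$ be the set of literals outside $H$ that are true at $a$. A clause of $\mathcal S$ disjoint from $H$ either belongs to $\mathcal N$, or was discarded for containing some $\neg D$ where $D$ does not occur in $\mathcal N$. In both cases it is true at $a$, so $T_a$ hits it.

Lemma 1 gives $X_a\subseteq H$ such that $T_a\cup X_a$ hits $\mathcal S$. Moreover, $X_a$ includes no pair $\{A,\neg A\}$, because these pairs are clashes by the $A$-Rule. Reinterpret each hidden $A$ as $\{a\mid A\in X_a\}$. This makes all literals in $X_a$ true at $a$. Those in $T_a$ mention no hidden concept name and remain true. We obtain a model of $\mathcal S$, and hence of $\mathcal R$. ∎

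### A.4 Proof of Theorem 1 and Corollary 1

For an interpretation $\mathcal I$, let $\mathcal I^*$ be $\mathcal I$ with each definer $D$ interpreted as $C_D^{\mathcal I}$. Dropping subsumed clauses and rewriting preserve equivalence, so
$$\mathcal I\models\mathit{gm}_\Sigma(\mathcal O)\quad\text{iff}\quad\mathcal I^*\models\mathcal N.\tag{2}$$

Let $\mathcal I\models\mathcal O$. Then $\mathcal I^*\models\mathit{cl}(\mathcal O)$ by (N2). Since $\mathit{cl}(\mathcal O)$ entails $\mathcal D_\Sigma(\mathcal O)$ and the rules are sound, $\mathcal I^*\models\mathcal N$. By (2), this shows $\mathcal O\models\mathit{gm}_\Sigma(\mathcal O)$.

Conversely, let $\mathcal I\models\mathit{gm}_\Sigma(\mathcal O)$. By (2), $\mathcal I^*$ is a model of $\mathcal N$. It remains one after we empty all definers not occurring in $\mathcal N$, which include the buried ones by Lemma 3(i). Lemma 3(ii) turns it into a model of $\mathcal R$ without changing any definer. By Lemma 2, that model is a $\Sigma$-component of some $\mathcal J\models\mathit{cl}(\mathcal O)$, and $\mathcal J\models\mathcal O$ by (N1). No name in $\Sigma$ was reinterpreted, so $\mathcal I$ is also a $\Sigma$-component of $\mathcal J$.

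Every $\Sigma$-axiom entailed by $\mathcal O$ holds in $\mathcal J$, and therefore in $\mathcal I$. It is thus entailed by $\mathit{gm}_\Sigma(\mathcal O)$. Together with $\mathcal O\models\mathit{gm}_\Sigma(\mathcal O)$, this proves Theorem 1.

For Corollary 1, note that each $a\in\Delta^{\mathcal I}$ has the same $r$-successors and $r$-predecessors in $\mathcal I$ and $\mathcal J$, for every $r\in\Sigma$. The induction giving $C^{\mathcal I}=C^{\mathcal J}\cap\Delta^{\mathcal I}$ therefore extends to $\mathcal{ALCIQ}$ concepts over $\Sigma$, and the preceding paragraph applies unchanged. ∎

### A.5 Proof of Proposition 1

Yang et al. prove this by simulating the calculus of Simančík et al. [2011]. We build a canonical model directly.

The "if" direction is soundness. For the converse, call a set $G$ of definers *open* if $\mathcal S$ contains no $\neg K$ with $K\subseteq G$. We show that every open set is satisfiable. We may assume that an open set exists, so the empty clause is not in $\mathcal S$.

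Let $H$ consist of all literals other than negated definers. For open $G$, the set $T_G=\{\neg D\mid D\notin G\}$ hits every clause of $\mathcal S$ disjoint from $H$. Take $X_G$ from Lemma 1. For each $\exists r.D\in X_G$, the set
$$G'=\{D\}\cup\{D'\mid\forall r.D'\in X_G\}$$
is again open. Otherwise $\neg K\in\mathcal S$ for some non-empty $K\subseteq G'$, and (1) would be a clash included in $X_G$.

Define an interpretation whose elements are the open sets. An element $G$ belongs to a definer $D$ iff $D\in G$, and to any other concept name $A$ iff $A\in X_G$. Its $r$-successors are the sets $G'$ arising from the literals $\exists r.D\in X_G$. Since $X_G$ includes no clash $\{A,\neg A\}$, every literal of $T_G\cup X_G$ is true at $G$. This is therefore a model of $\mathcal S\supseteq\mathit{cl}(\mathcal O)$ in which each open set $G$ is an instance of all the definers it contains. ∎
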